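\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{a4wide,amssymb,amsmath,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\eps{\varepsilon}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\M}{M^{AC}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Pattern matching after arithmetic coding]{The longest common substring after arithmetic coding with a rational model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two independent sequences are drawn from a Gibbs measure of a H\"older potential on a full shift, and are compressed by an exact arithmetic coder in base $b$ with a fixed memoryless rational model. For every such source, model and base, we prove that the length of the longest common substring of the first $n$ output digits is almost surely asymptotic to $\max\{2/\log b,\chi/H_2\}\log n$. Here $H_2$ is the R\'enyi entropy of the pushforward measure, and $\chi\in\{0,1,2\}$ is determined by the letter frequencies and the prime factorizations of $b$ and of the model. For binary output there are two cases. If all model probabilities are powers of $1/2$, the constant is $2/H_2$. Otherwise the length has the same asymptotic distribution as for fair coins, however badly the model fits the source. When $b$ is not a prime power, a third regime can occur, with a phase transition at $H_2=\frac12\log b$.
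\end{abstract}

\maketitle

\section{Introduction}

Arithmetic coding \cite{WNC} is the final stage of many lossless compressors. The coder is given a probability vector on the alphabet, called the model. It cuts $[0,1]$ in these proportions, keeps the piece assigned to the first letter of the message, cuts that piece in the same way, and so on. The output is the base $b$ expansion of the limit point. For instance, with the model $q_a=1/3$, $q_c=2/3$, the message $acca\dots$ selects the intervals
\[[0,\tfrac13]\supset[\tfrac19,\tfrac13]\supset[\tfrac5{27},\tfrac13]\supset[\tfrac5{27},\tfrac{19}{81}]\supset\cdots,\]
so its binary code begins with $001$. If the letters are independent and follow the model, the output digits are independent and uniform; see \cite{VKV} for the randomness of optimal codes in general. A model is rarely exact, however, and the law of the output is then singular with respect to the uniform one.

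We study the length $M_n$ of the longest substring common to the first $n$ symbols of two independent sequences. Without compression, $M_n\sim 2\log n/H_2(\mu)$ almost surely, where $H_2(\mu)$ is the R\'enyi entropy of the source. This is due to Arratia and Waterman \cite{AW} for Markov chains and to Barros, Liao and Rousseau \cite{BLR} under mixing assumptions; see \cite{Sh} for recent refinements. Coutinho, Lambert and Rousseau \cite{CLR} considered sequences transformed by an encoder $f$ and obtained the constant $2/H_2(f_*\mu)$. Rousseau \cite{Ro} then asked what happens when $f$ is a compression algorithm, and proved the same formula for run-length encoding.

Both \cite{CLR} and \cite{Ro} proceed by comparing the encodings of shifted inputs. This relies, implicitly in \cite{CLR}, on a shift of the input essentially shifting the output. An arithmetic coder does not have this property, since its digits may depend on the whole past. It turns out that the formula itself usually fails.

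We find the correct constant for all Gibbs sources with H\"older potential on a full shift, all memoryless rational models and all bases. By Theorem~\ref{thmain}, almost surely,
\[\frac{M_n(f(\x),f(\y))}{\log n}\longrightarrow\max\left\{\frac2{\log b},\frac{\chi}{H_2(f_*\mu)}\right\},\]
with an explicit $\chi\in\{0,1,2\}$. When the first term is strictly larger, Theorem~\ref{thlaw} shows that the asymptotic distribution is that of uniform digits. The exponent $\chi$ has a simple meaning. The prime factorization of the length of the current interval, taken modulo powers of $b$, performs a random walk. While this walk is far from the origin, the output is locally uniform. When $\chi>0$, the coder starts afresh about $n^{\chi/2}$ times, which gives about $n^\chi$ pairs of positions where the R\'enyi entropy governs the matches.

The closest earlier results on such digits come from number theory. Cassels \cite{Ca} and Schmidt \cite{Sc} proved that typical points of the Cantor set are normal in base $2$, and this was extended to self-similar measures in \cite{HS,ABS}. Normality concerns words of fixed length, while we need joint estimates for words of probability $n^{-2}$. Recently Chow and Yu \cite{CY} proved Velani's conjecture on the visits of $2^ix$ to shrinking targets, for typical $x$ in the Cantor set. When all model probabilities are equal, the coder is a change of radix and our estimate for a single word belongs to the same circle of questions; we claim no priority for it in that case. With unequal probabilities the Fourier transform has no product formula, local uniformity can fail at a random set of positions, and the regime $\chi=1$ appears.

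Our proof uses several known ideas. The application of linear forms in logarithms on a geometric sequence of scales is due to Stewart \cite{St}, and his theorem was applied to the Cantor measure in \cite{ACY}. The counting of frequencies is related to the Erd\H{o}s--Kahane argument \cite{PSS}. Words with equal contraction ratios are used to create a convolution in \cite{GSSY,VY,ABS}, and regeneration for Gibbs measures goes back to Lalley \cite{La}.

In Section~\ref{secex} we compute the constant for Bernoulli processes and Markov chains with positive transitions, and exhibit the phase transition. The same example answers negatively, for triple correlations, a question of Algom \cite[Problem 4.4(1)]{Al}.

\section{Longest common substring for arithmetic-coded sequences}

Let $\A$ be a finite ordered alphabet with at least two letters and let $b\ge2$ be an integer. Throughout, $\mu$ is the shift-invariant Gibbs measure of a H\"older potential on $\A^\N$. Thus \cite{Bo} there is a H\"older function $G>0$ with $\sum_aG(a\x)=1$ such that, for every word $w=w_1\dots w_m$ and every Borel set $E$,
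\begin{equation}\label{gibbs}
\mu(wE)=\int_EG_w\,d\mu,\qquad G_w(\x)=\prod_{j=1}^mG(w_j\dots w_m\x).
\end{equation}
We write $\mu(w)$ for the measure of the cylinder of $w$. The sequences $\x,\y$ are independent with law $\mu$.

\begin{definition}
A rational model is a probability vector $q=(q_a)_{a\in\A}$ with positive rational entries. Put $t_a=\sum_{a'<a}q_{a'}$ and
\[\pi(\x)=\sum_{j\ge1}q_{x_1}\cdots q_{x_{j-1}}t_{x_j}\in[0,1].\]
The arithmetic encoder $f:\A^\N\to\{0,\dots,b-1\}^\N$ is given by $f(\x)_i=\lfloor b^i\pi(\x)\rfloor \bmod b$.
\end{definition}

For a word $w$ we have $\pi(w\x)=t_w+q_w\pi(\x)$, where $q_w=\prod_jq_{w_j}$ and $I_w=[t_w,t_w+q_w]$ is the interval selected by $w$. No relation between $q$ and $\mu$ is assumed.

\begin{definition}
The length of the longest common substring of the encoded sequences is
\[\M_n=\max\left\{k:\ f(\x)_{i+1}^{i+k}=f(\y)_{j+1}^{j+k}\text{ for some }0\le i,j\le n-k\right\}.\]
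The R\'enyi entropy of $f_*\mu$ is
\[H_2=H_2(f_*\mu)=-\lim_{k\to\infty}\frac1k\log Z_k,\qquad Z_k=\sum_{|\omega|=k}f_*\mu(\omega)^2.\]
\end{definition}

Lemma~\ref{lembasic} shows that this limit exists and that $0<H_2\le\log b$.

For a positive rational $z$, let $v(z)=(v_p(z))_p$ be the vector of its exponents at the primes $p$. Let $\bar v(z)$ be the class of $v(z)$ modulo the line $\R v(b)$, and let $|\cdot|$ be the quotient of the $\ell^1$ norm. The \emph{rank} and the \emph{drift} are
\[d=\dim\operatorname{span}\{\bar v(q_a):a\in\A\},\qquad\gamma=\sum_{a\in\A}\mu(a)\bar v(q_a).\]

\begin{definition}
We put
\begin{enumerate}[(i)]
\item $\chi=2$ if $d=0$, that is, if every $q_a$ is a rational power of $b$;
\item $\chi=1$ if $d=1$, $\gamma=0$, and $v_p(q_a)=0$ for all letters $a$ and all primes $p\nmid b$;
\item $\chi=0$ in all other cases.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thmain}
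For every Gibbs measure $\mu$ as above, every rational model and every base $b$, almost surely
\[\lim_{n\to\infty}\frac{\M_n}{\log n}=\max\left\{\frac2{\log b},\frac{\chi}{H_2(f_*\mu)}\right\}.\]
\end{theorem}

\begin{theorem}\label{thlaw}
If moreover $\chi/H_2(f_*\mu)<2/\log b$, in particular if $\chi=0$, then
\[\lim_{n\to\infty}\ \sup_{k\ge1}\left|\P(\M_n<k)-\exp\left(-(1-b^{-1})n^2b^{-k}\right)\right|=0.\]
\end{theorem}

This is the classical law for independent uniform digits \cite{AGW}. If $b$ is a prime power, the last condition in (ii) forces $d=0$, so $\chi\ne1$. In particular:

\begin{corollary}
Let $b=2$. If every $q_a$ is a power of $1/2$, then $\M_n/\log n\to2/H_2(f_*\mu)$ almost surely. For every other rational model, $\M_n/\log_2n\to2$ almost surely and the conclusion of Theorem~\ref{thlaw} holds, whatever the Gibbs measure $\mu$.
\end{corollary}

\begin{remark}
A maximum of the same shape as for $\chi=1$ was found for random dynamical systems in \cite{GRS}. There the second term comes from the $n$ pairs $i=j$. Here it comes from two independent random sets of about $\sqrt n$ positions.
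\end{remark}

\begin{remark}
We do not treat irrational or adaptive models, or coders that round the interval to finite precision.
\end{remark}

\section{Examples}\label{secex}

Let $\mathcal W_k$ be the set of words $w$ with $q_w\le b^{-k}$ that have no shorter prefix with this property. By Lemma~\ref{lembasic}, $Z_k\asymp\sum_{w\in\mathcal W_k}\mu(w)^2$, where $\asymp$ means equality up to bounded factors.

\subsection{Bernoulli processes and Markov chains}
Let $\mu$ be Bernoulli with positive weights $p_a$, and let $D$ solve
\[\sum_ap_a^2q_a^{-D}=1.\]
The terms of this sum define a Bernoulli measure, and the cylinders of $\mathcal W_k$ partition $\A^\N$. Hence $\sum_{w\in\mathcal W_k}\mu(w)^2q_w^{-D}=1$, which gives $H_2=D\log b$. By the Cauchy--Schwarz inequality, $D<1$ unless $p=q$.

For a Markov chain with positive transitions $p_{aa'}$, let $D$ be such that the matrix $(p_{aa'}^2q_{a'}^{-D})$ has spectral radius $1$. Its Perron eigenvector conjugates it to a stochastic matrix, and the same argument gives $H_2=D\log b$. In both cases, almost surely,
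\[\frac{\M_n}{\log_bn}\longrightarrow\max\left\{2,\frac\chi D\right\}.\]
For $b=2$ and $q=(1/3,2/3)$ the limit is always $2$, while the formula $2/H_2(f_*\mu)$ would give $2/D$, which can be arbitrarily large.

\subsection{A phase transition in base 6}
Take $b=6$, $q=(1/6,1/3,1/2)$ and a Bernoulli source $(p_1,p_2,p_3)$. Since $\bar v(1/6)=0$ and $\bar v(1/3)=-\bar v(1/2)\neq0$, we have $\chi=1$ if $p_2=p_3$ and $\chi=0$ otherwise. For $p=(1-2s,s,s)$ with $0<s<1/2$, the inequality $D<1/2$ reads
\[(1-2s)^2\sqrt6+s^2(\sqrt3+\sqrt2)>1,\]
that is, $s<s_*\approx0.2017$. So $\M_n/\log_6n$ tends to $1/D>2$ when $s<s_*$ and to $2$ when $s\ge s_*$. The limit is also $2$ whenever $p_2\ne p_3$, so it is a discontinuous function of the source.

\subsection{Normal numbers without Poissonian triple correlations}
Keep this model and take $p=(4/5,1/10,1/10)$. The measure $\pi_*\mu$ is self-similar and non-atomic, and $\log2/\log6$ is irrational, so $X=\pi(\x)$ is almost surely normal in base $6$ \cite{HS}. Algom \cite[Problem 4.4(1)]{Al} asked whether, under these hypotheses, $(6^iX \bmod 1)_i$ almost surely has Poissonian correlations of every order. For order three, this would allow only $O(n)$ triples of distinct indices $i\le n$ whose points lie in $[0,1/n]$.

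Use the times $\sigma_j$ and the integer $k_0$ of Lemma~\ref{lemfresh}, and put $Q=\lceil(\log n)^2\rceil$. For $j\le n^{0.49}$, the time $\sigma_{jQ}$ is followed by $\lceil\log_6n\rceil+k_0$ copies of the first letter with probability $\asymp n^{-\log_6(5/4)}\ge n^{-1/8}$. These events are independent, and each produces a point of the orbit in $[0,1/n]$. Almost surely, for large $n$, the indices of these points are at most $n$. By Chebyshev's inequality and the Borel--Cantelli lemma, there are at least $n^{0.36}$ such indices whenever $n$ is a large power of $2$. Since $3\cdot0.36>1$, the triple correlations are almost surely not Poissonian.

\section{Proof of the main results}

The constants $c,C>0$ may change from line to line and do not depend on $n$. We write $\|z\|$ for the distance from $z$ to $\Z$. The symbol $\eta_n$ stands for any positive sequence that is $O(\exp(-(\log n)^c))$ for some $c>0$. Such a sequence is summable along $n=2^j$. We use the following published results.

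\begin{enumerate}[(F1)]
\item For every $\eps>0$, the probability that the frequency of a letter $a$ in $x_1\dots x_s$ differs from $\mu(a)$ by more than $\eps$ is exponentially small in $s$ \cite{Yo}.
\item A sum of $s$ i.i.d.\ lattice vectors in $\R^d$, whose law is not carried by an affine hyperplane, takes each value with probability at most $Cs^{-d/2}$ \cite{Es}.
\item A centred random walk on $\Z$ with finite positive variance, started at $0$, fails to return to $0$ in $s$ steps with probability at most $Cs^{-1/2}$. For $z\ge0$, it stays in $[-z,\infty)$ for $s$ steps with probability at most $C(1+z)s^{-1/2}$ \cite{Sp,LL}.
\item For fixed primes $p_1,\dots,p_r$ there is $C$ with the following property \cite{Ma}. Let $J\ge1$, $n\ge3$, and $R=(N/h)\prod_jp_j^{e_j}$, with integers $1\le N,h\le e^J$ and $|e_j|\le n$. Then $R=1$ or $|R-1|\ge\exp(-CJ\log n)$.
\item For every arc $I\subset\R/\Z$ and every $H\ge1$, there is a trigonometric polynomial of degree at most $H$ that majorizes $\one_I$ and has integral at most $|I|+1/H$ \cite[Chapter 1]{Mo}.
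\end{enumerate}

\subsection{Preliminary lemmas}

\begin{lemma}\label{lembasic}
The measure $\nu=\pi_*\mu$ satisfies $\nu(I)\le C|I|^c$ for every interval $I$. The entropy $H_2$ exists, lies in $(0,\log b]$, and
\[Z_k\asymp\sum_{w\in\mathcal W_k}\mu(w)^2\asymp e^{-kH_2}.\]
\end{lemma}

\begin{proof}
The intervals $I_w$, $w\in\mathcal W_k$, tile $[0,1]$ and have length $\asymp b^{-k}$. Also $\mu(w)\le(\max G)^{|w|}\le e^{-ck}$. This proves the first claim, so $\nu$ has no atoms and $\nu(I_w)=\mu(w)$.

Two tilings by intervals of length $\asymp b^{-k}$ give comparable sums $\sum\nu(I)^2$, since each tile of one meets a bounded number of tiles of the other. Thus $Z_k\asymp\sum_{\mathcal W_k}\mu(w)^2$. The words $ww'$ with $w\in\mathcal W_k$ and $w'\in\mathcal W_{k'}$ give a tiling at scale $b^{-k-k'}$, and $\mu(ww')\asymp\mu(w)\mu(w')$ by \eqref{gibbs}. Hence $Z_{k+k'}\asymp Z_kZ_{k'}$. Fekete's lemma gives the existence of $H_2$ and $Z_k\asymp e^{-kH_2}$. Finally, $b^{-k}\le Z_k\le Ce^{-ck}$.
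\end{proof}

\begin{lemma}\label{lemchain}
There are $\ell_0\ge2$, $\kappa>0$ and a Markov chain that emits at each step a block $w\in\A^{\ell_0}$, either marked or unmarked, with the following properties.
\begin{enumerate}[(i)]
\item From the initial state, the emitted sequence has law $\mu$. From any state, its law is at most $C\mu$.
\item From any state, each block is emitted with a mark with probability exactly $\kappa$. After a marked step, the chain is in its initial state.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\phi>0$, let $[\phi]$ be the least constant such that $|\log\phi(\x)-\log\phi(\x')|\le[\phi]\zeta^j$ whenever $\x,\x'$ share their first $j\ge0$ letters. Choose $\zeta\in(0,1)$ with $[G]<\infty$. Then $K=1+4\sup_w[G_w]$ is finite. Choose $\ell_0\ge2$ with $\zeta^{\ell_0}\le1/4$, and put $\kappa=\frac12e^{-K}(\min G)^{\ell_0}$.

The states are the probability densities $\phi$ with respect to $\mu$ such that $[\phi]\le K$. They satisfy $e^{-K}\le\phi\le e^K$, and the initial state is $1$. For a block $w$, the function $\phi_w(\x)=\phi(w\x)G_w(\x)$ satisfies $[\phi_w]\le K/2$ and $\phi_w\ge2\kappa$. The map $z\mapsto\log(e^z-\kappa)$ is $2$-Lipschitz where $e^z\ge2\kappa$, so $[\phi_w-\kappa]\le K$.

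From $\phi$, the chain emits $w$ with a mark with probability $\kappa$ and moves to $1$. It emits $w$ without a mark with probability $\int(\phi_w-\kappa)\,d\mu$ and moves to the normalization of $\phi_w-\kappa$. By \eqref{gibbs} and induction on the number of blocks, the sequence emitted from $\phi$ has law $\phi\mu$.
\end{proof}

We generate $\x=W_0W_1\dots$ by this chain, and $\y$ by an independent copy. Let $\F_s$ be generated by the steps $0,\dots,s-1$. Write $X=\pi(\x)$, $Y=f(\x)$, $Y'=f(\y)$ and
\[\rho_s=q_{W_0\dots W_{s-1}},\qquad\Phi_s=\sum_{s'<s}\rho_{s'}t_{W_{s'}},\qquad X_s=\pi(W_sW_{s+1}\dots),\qquad V_s=\bar v(\rho_s).\]
Then $X=\Phi_s+\rho_sX_s$. Let $B$ be a common denominator of the $q_w$, $w\in\A^{\ell_0}$. For real $z\ge0$ put $\tau(z)=\min\{s:\rho_s\le b^{-z}\}$, so that $1/B\le b^z\rho_{\tau(z)}\le1$.

We record two consequences of (ii). Given the marks and the unmarked blocks, the marked blocks are independent and uniform. Also, if $R_0=0$ and $R_1<R_2<\cdots$ are the times just after marked steps, the pieces of the chain between these times are i.i.d.\ with geometric lengths. So $(V_{R_j})_j$ is a random walk with finite variance. If $\gamma=0$ it is centred, by the ergodic theorem. If $d\ge1$ it is not identically zero, since a piece can be any single block.

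For an integer $i\ge0$ we have $b^iX=z+\lambda X_{\tau(i)}$, where $z$ and $\lambda\in[1/B,1]$ are $\F_{\tau(i)}$-measurable and the conditional law of $X_{\tau(i)}$ is at most $C\nu$. Lemma~\ref{lembasic} and the comparison of tilings in its proof therefore give
\begin{equation}\label{crude}
\P(\|b^iX\|\le\eps)\le C\eps^c,\qquad\sum_{|\omega|=k}\P\left(Y_{i+1}^{i+k}=\omega\mid\F_{\tau(i)}\right)^2\le Ce^{-kH_2}.
\end{equation}

\subsection{Proof of the theorems}

Given $n$, put $g=\exp(\sqrt{\log n})$. We call a position $i$ \emph{regular} for $\x$ if
\[i\ge g\quad\text{and}\quad|V_{\tau(i-g)}|\ge g^2,\]
and similarly for $\y$. If $d=0$, no position is regular. From now on $n$ is large and $1\le k\le(\log n)^2$. The next four lemmas are proved after the theorems.

\begin{lemma}\label{lemfew}
Let $\mathcal I_n$ be the expected number of irregular positions in $[0,n]$. If $\gamma\ne0$ or $d\ge2$, then $\mathcal I_n\le n^{o(1)}$. If $d=1$, then $\mathcal I_n\le n^{1/2+o(1)}$.
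\end{lemma}

\begin{lemma}\label{lemdom}
Fix $r\ge1$. Uniformly over $k$, over $1\le i_1,\dots,i_r\le n$, and over all assignments $\omega$ of digits to $F=\bigcup_j[i_j,i_j+k]$,
\[\P(Y_F=\omega,\ i_1,\dots,i_r\text{ regular})\le(1+\eta_n)b^{-|F|}.\]
\end{lemma}

\begin{lemma}\label{lempast}
Suppose that $d=1$, $\gamma=0$ and $\chi=0$. There is an event $E_n$ with $\P(E_n^c)\le\eta_n$ such that $\P(E_n,\ Y_{i+1}^{i+k}=\omega)\le2b^{-k}$ for all $i\ge g$ and all $\omega$.
\end{lemma}

\begin{lemma}\label{lemfresh}
Suppose that $\chi\ge1$. There are an integer $k_0$ and finite stopping times $\sigma_1<\sigma_2<\cdots$, at which the chain is in its initial state, such that $\rho_{\sigma_j}=b^{-i_j}$ with $i_j\in\N$ and
\[b^{i_j+k_0}X\equiv b^{k_0}X_{\sigma_j}\pmod 1.\]
Almost surely $i_j\le j^{2/\chi+o(1)}$.
\end{lemma}

Say that $(i,j)\in[0,n-k]^2$ is a \emph{match} if $Y_{i+1}^{i+k}=(Y')_{j+1}^{j+k}$. Let $S_n$ count the matches for which $i$ is regular for $\x$, $j$ is regular for $\y$, and $Y_i\ne Y'_j$. Let $\mathcal B_n$ be the event that some match has an irregular coordinate. A match can be moved left along its diagonal until it reaches a mismatch or the irregular position $0$. Hence
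\begin{equation}\label{sandwich}
\{S_n\ge1\}\subset\{\M_n\ge k\}\subset\{S_n\ge1\}\cup\mathcal B_n.
\end{equation}

\begin{lemma}\label{lembad}
We have $\P(\mathcal B_n)\le n^{3/2+o(1)}b^{-k}+n^{\chi+o(1)}e^{-kH_2}+\eta_n$.
\end{lemma}

\begin{proof}
Matches with exactly one regular coordinate can occur only if $d\ge1$. Condition on the chain with the irregular coordinate and apply Lemma~\ref{lemdom} to the other one. The expected number of these matches is at most $Cn\mathcal I_nb^{-k}\le n^{3/2+o(1)}b^{-k}$.

The regularity of $i$ is $\F_{\tau(i)}$-measurable. By \eqref{crude} and the Cauchy--Schwarz inequality, the expected number of matches with two irregular coordinates is at most $C\mathcal I_n^2e^{-kH_2}$. By Lemma~\ref{lemfew}, $\mathcal I_n^2\le n^{\chi+o(1)}$, except possibly in the case of Lemma~\ref{lempast}.

In that case, restrict both chains to $E_n$, at a cost $\eta_n$. The matches with two irregular coordinates and $\max(i,j)\ge g$ then have expected number at most $Cn\mathcal I_nb^{-k}$. Those with $i,j<g$ have expected number at most $Cg^2e^{-kH_2}$.
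\end{proof}

\begin{lemma}\label{lemmom}
Let $d\ge1$ and $\Lambda=(1-b^{-1})(n-k)^2b^{-k}$. Then
\[|\E S_n-\Lambda|\le\eta_n\Lambda,\qquad\E[S_n(S_n-1)]\le(1+\eta_n)\Lambda^2.\]
Along any sequence of pairs $(n,k)$ with $n\to\infty$ on which $\Lambda$ has a limit in $(0,\infty)$, the variable $S_n$ converges in law to a Poisson variable with that mean.
\end{lemma}

\begin{proof}
The $r$th factorial moment of $S_n$ is a sum over $r$-tuples of distinct pairs $(i,j)\in[1,n-k]^2$. By Lemma~\ref{lemdom}, each term is at most $1+\eta_n$ times its \emph{uniform value}, the probability computed for independent uniform digits without any regularity requirement.

Call a tuple \emph{spread} if its windows $[i,i+k]$ are disjoint and so are its windows $[j,j+k]$. All but a proportion $O(k/n)$ of the tuples are spread. Their uniform value is $((1-b^{-1})b^{-k})^r$. For such a tuple, put
\[P(\omega)=b^{|F|}\,\P(Y_F=\omega,\ i_1,\dots,i_r\text{ regular}),\]
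and define $P'$ in the same way for $\y$. The term equals its uniform value times the average of $P(\omega)P'(\omega')$ over the pairs $(\omega,\omega')$ having the required matches and mismatches. Both marginals of this average are uniform. Since $0\le P,P'\le1+\eta_n$, we have $PP'\ge P+P'-1-3\eta_n$. The average of $P$ is at least $1-\sum_j\P(i_j\text{ irregular})$, and similarly for $P'$. The spread tuples thus contribute
\[\Lambda^r\left(1+O(\eta_n+k/n+\mathcal I_n/n)\right).\]
With Lemma~\ref{lemfew}, the case $r=1$ gives the first estimate.

For uniform digits, the events attached to two distinct pairs are either disjoint or independent. On a common diagonal, they are disjoint if the windows overlap and independent otherwise. On different diagonals, join two digits by an edge when they are compared. A cycle would alternate between the two diagonals, moving by the same nonzero amount every two edges, which is impossible. So the graph is a forest, and the differences modulo $b$ along its edges are independent and uniform. This proves the second estimate.

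Now assume $b^k\asymp n^2$. In each sequence, group the windows of a tuple into maximal chains of overlapping windows. The $r$ pairs are the edges of a bipartite multigraph on these groups, and different components involve disjoint sets of digits. A component with $m$ vertices can be placed in $O(n^mk^{2r})$ ways. Revealing its groups along a spanning tree bounds its uniform value by $b^{-k(m-1)}$. If $m=2$ and there are several edges, the previous paragraph gives the bound $b^{-2k}$. Thus a component consisting of one edge contributes $O(n^2b^{-k})=O(1)$, and any other contributes $O(k^{2r}/n)$. There are boundedly many multigraphs, so the tuples that are not spread contribute $o(1)$. All factorial moments converge to those of the Poisson law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmain}]
Since $\M_n$ is nondecreasing, it suffices to work along $n=2^j$. Let $c_*$ be the claimed limit and let $\eps>0$ be small.

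For $k=\lceil(c_*+\eps)\log n\rceil$, we have $\E S_n\le2n^2b^{-k}$. So \eqref{sandwich} and Lemma~\ref{lembad} give $\P(\M_n\ge k)\le\eta_n$. The Borel--Cantelli lemma yields the upper bound.

If $d\ge1$, take $k=\lfloor(2-\eps)\log_bn\rfloor$. Lemma~\ref{lemmom} and Chebyshev's inequality give $\P(S_n=0)\le\eta_n+C/\Lambda$. Hence $\liminf\M_n/\log n\ge2/\log b$ almost surely. Since $H_2\le\log b$, it remains only to prove the lower bound $\chi/H_2$ when $\chi\ge1$.

Put $N=\lfloor n^{\chi/2-\eps}\rfloor$, $Q=\lceil(\log n)^2\rceil$ and $k=\lfloor(\chi-3\eps)\log n/H_2\rfloor$. By Lemma~\ref{lemfresh}, almost surely $i_{NQ}\le n/2$ for large $n$. The times $\sigma_Q,\sigma_{2Q},\dots,\sigma_{NQ}$ are at least $Q$ steps apart. The words formed by the $Q$ blocks following them are therefore independent, with the law given by $\mu$. Such a word determines the first $k$ digits of $X_{\sigma_{jQ}}$ unless its interval meets $b^{-k}\Z$. By Lemma~\ref{lembasic}, this exception has probability at most $Cb^ke^{-cQ}$.

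Do the same for $\y$, and extend each of the $2N$ words independently to a sequence of law $\mu$. Outside an event of probability $\eta_n$, our $2N$ strings of $k$ digits coincide with $2N$ independent samples from $f_*\mu$. The number of coincidences between the first $N$ samples and the last $N$ has mean $N^2Z_k\ge cn^\eps$. Its variance is at most
\[N^2Z_k+2N^3\sum_{|\omega|=k}f_*\mu(\omega)^3\le N^2Z_k+2(N^2Z_k)^{3/2}.\]
So there is a coincidence with probability $1-O(n^{-\eps/2})$. By Lemma~\ref{lemfresh}, the digits $k_0+1,\dots,k$ of $X_{\sigma_j}$ are the digits $i_j+k_0+1,\dots,i_j+k$ of $X$. Therefore, almost surely, $\M_n\ge k-k_0$ whenever $n$ is a large power of $2$. Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thlaw}]
The hypothesis implies $\chi\ne2$, so $d\ge1$. Both quantities in the statement are monotone in $k$. It is therefore enough to consider $k=k_n$ with $b^k\asymp n^2$ and, passing to subsequences, to assume that $\Lambda$ converges. Lemma~\ref{lembad} gives
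\[\P(\mathcal B_n)\le n^{-1/2+o(1)}+n^{\chi-2H_2/\log b+o(1)}+\eta_n\longrightarrow0.\]
By \eqref{sandwich} and Lemma~\ref{lemmom}, $\P(\M_n<k)=e^{-\Lambda}+o(1)$.
\end{proof}

\subsection{A Fourier estimate}

In this subsection the chain starts from an arbitrary state, and the constants do not depend on that state.

Fix letters $a\ne a'$ and the blocks $w^+=aa'a^{\ell_0-2}$ and $w^-=a'aa^{\ell_0-2}$. Then $q_{w^+}=q_{w^-}$, and $\Delta=|t_{w^+}-t_{w^-}|$ is a positive rational. A step is a \emph{switch} if it is marked and emits $w^+$ or $w^-$. Let $\G_s\subset\F_s$ be the $\sigma$-algebra obtained by not distinguishing the two kinds of switch. The number $\rho_s$ is $\G_s$-measurable. Given $\G_s$, step $s$ is a switch with probability $2\kappa$. Given $\G_\infty$, the kinds of the switches are independent fair coins.

For $\lambda>0$ and a large number $L$, put
\[A_s=\lambda\Delta\rho_s,\qquad\delta=\frac1{5B},\qquad\vartheta=\max_{w\in\A^{\ell_0}}q_w.\]
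Let $\ell=O(L)$ be the least integer with $2\vartheta^{\ell-1}<e^{-2L}$. An interval of steps $[s,s+\ell]$ is \emph{separating} if, for every integer $1\le h\le e^L$, it contains a step $s'$ with $\|hA_{s'}\|>2\delta$.

\begin{lemma}\label{lemfourier}
There are $L_0,c>0$, independent of $\lambda$, with the following property. Let $L\ge L_0$, let $m\ge(\log L)^3$, and let $\tau_0\le\dots\le\tau_m$ be finite $(\G_s)$-stopping times. Let $E\in\G_\infty$ be an event on which each $[\tau_{j-1},\tau_j)$, $1\le j\le m$, contains a separating interval. Then, for every arc $I$,
\[\P(E,\ \lambda X\bmod1\in I)\le(|I|+e^{-L})(1+2e^{-cm}).\]
\end{lemma}

\begin{proof}
Below, $h$ ranges over the integers in $[1,e^L]$. The polynomial in (F5) is nonnegative, so its coefficients are bounded by its integral. It thus suffices to prove
\begin{equation}\label{l1}
\sum_h\left|\E\left[\one_Ee^{2\pi\mathrm{i}h\lambda X}\right]\right|\le e^{-cm}.
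\end{equation}

Call step $s$ \emph{active} for $h$ if $\|hA_s\|>\delta$. Let $a_j(h)$ be the number of active steps in $[\tau_{j-1},\tau_j)$. Let $T_j(h)=\sum_{j'>j}a_{j'}(h)$ be their number in $[\tau_j,\tau_m)$, and let $T_j^*(h)$ count the switches among the latter. With $\theta=\cos(\pi\delta)$,
\begin{equation}\label{cos}
\left|\E\left[e^{2\pi\mathrm{i}h\lambda X}\mid\G_\infty\right]\right|=\prod_{s\text{ switch}}|\cos(\pi hA_s)|\le\theta^{T_0^*(h)}.
\end{equation}
Define $c_1>0$ by $e^{-2c_1}=1-2\kappa+2\kappa\theta$. The activity of step $s$ is $\G_s$-measurable. So the product of $e^{2c_1}\theta^{\one\{s'\text{ switch}\}}$ over the active steps $s'<s$ is a positive martingale. By optional stopping,
\begin{equation}\label{mart}
\E\left[\theta^{T_j^*(h)}e^{2c_1T_j(h)}\mid\G_{\tau_j}\right]\le1\qquad(0\le j\le m).
\end{equation}

Next we count the frequencies with few active steps. Let $E^{(j)}\in\G_{\tau_j}$ be the event that $[\tau_{j-1},\tau_j)$ contains a separating interval. Partition $\R/\Z$ into $[-\delta,\delta]$ and at most $5B$ arcs of length at most $\delta$. To each $h$, attach the list of the arcs containing $hA_s$, as $s$ runs over a separating interval. Distinct $h,h'$ have distinct lists, since otherwise $\|(h-h')A_s\|\le2\delta$ throughout that interval. Put $z=1/(5B(\ell+1))$. Summing over all lists, we obtain on $E^{(j)}$
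\begin{equation}\label{list}
\sum_hz^{a_j(h)}\le(1+5Bz)^{\ell+1}\le e.
\end{equation}
Also $a_j(h)\ge1$ for every $h$ on $E^{(j)}$.

To combine \eqref{mart} and \eqref{list}, we need the count in one interval to be paid for by the active steps in the later ones. We claim that on $E$, for every $h$,
\begin{equation}\label{witness}
e^{c_1m/2}\le e^{-L}e^{2c_1T_0(h)}+\sum_{1\le j\le m/2}z^{a_j(h)}e^{2c_1T_j(h)}.
\end{equation}
Indeed, $T_j\ge m/2$ for $j\le m/2$. If $z^{a_j}e^{c_1T_j}\ge1$ for some $1\le j\le m/2$, the $j$th term suffices. Otherwise, for all these $j$,
\[T_{j-1}=T_j+a_j>\left(1+\frac{c_1}{\log(1/z)}\right)T_j.\]
As $\log(1/z)\le2\log L$ and $m\ge(\log L)^3$, this gives $T_0\ge\exp(c(\log L)^2)\ge L/c_1$. Then the first term suffices.

Multiply \eqref{witness} by $\one_E\theta^{T_0^*(h)}$, which is at most $\one_{E^{(j)}}\theta^{T_j^*(h)}$ for each $j\ge1$. Take expectations, apply \eqref{mart}, and sum over $h$ using \eqref{list}. The result is
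\[e^{c_1m/2}\sum_h\E\left[\one_E\theta^{T_0^*(h)}\right]\le1+em/2.\]
Together with \eqref{cos}, this proves \eqref{l1}.
\end{proof}

\begin{lemma}\label{lemrigid}
Suppose that $s_1-s_0\ge\ell$ and that $[s_0,s_1]$ contains no separating interval. Then there is a real $R$ with $|R-1|\le1/A_{s_0}$ such that, for every $s\in[s_0,s_1]$, the number $RA_s$ is rational with denominator at most $e^L$.
\end{lemma}

\begin{proof}
For $s\in[s_0,s_1-\ell]$, choose $1\le h\le e^L$ and integers $N_j$ with $|hA_j-N_j|\le2\delta$ for $s\le j\le s+\ell$. If $A_{j+1}/A_j=B'/B$, where $B'<B$ is an integer, then $|BN_{j+1}-B'N_j|\le4\delta B<1$. Hence $R^{(s)}=N_j/(hA_j)$ does not depend on $j\in[s,s+\ell]$. Taking $j=s$ gives $|R^{(s)}-1|\le1/A_s$.

For two consecutive values of $s$, the rationals $R^{(s)}A_{s+\ell}$ and $R^{(s+1)}A_{s+\ell}$ have denominators at most $e^L$. They differ by at most $2A_{s+\ell}/A_{s+1}\le2\vartheta^{\ell-1}<e^{-2L}$, so they are equal. Take for $R$ the common value of the $R^{(s)}$.
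\end{proof}

\subsection{Proof of the remaining lemmas}

\begin{proof}[Proof of Lemma~\ref{lemfew}]
Each step equals $\tau(i-g)$ for a bounded number of positions $i$, so
\[\mathcal I_n\le g+1+C\sum_{s\le Cn}\P(|V_s|<g^2).\]
If $\gamma\ne0$, (F1) bounds the terms with $s\ge Cg^2$ by $Ce^{-cs}$, and $\mathcal I_n=O(g^2)$.

Let $\gamma=0$ and $d\ge1$. The vectors $\bar v(q_w)$, $w\in\A^{\ell_0}$, generate a lattice of rank $d$. Their convex hull contains $0$, so their affine hull has dimension $d$. Outside an event of probability $Ce^{-cs}$, at least $cs$ of the first $s$ steps are marked. Conditioning on the marks and the unmarked blocks and applying (F2), we get $\P(|V_s|<g^2)\le Cg^{2d}s^{-d/2}$ for $s\ge1$. Since $g=n^{o(1)}$, summation gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemdom}]
We begin with one word. Fix $0<\beta\le1/10$ and put
\[u=\exp((\log n)^\beta),\qquad U=\exp((\log n)^{5\beta})\le g.\]
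We claim that for $g\le i\le n$ and $|\omega|\le u^2$, on the event that $i$ is regular,
\begin{equation}\label{one}
\P\left(Y_i^{i+|\omega|-1}=\omega\mid\F_{\tau(i-U/2)}\right)\le(1+1/u)b^{-|\omega|}.
\end{equation}
Condition on $\F_\tau$, where $\tau=\tau(i-U/2)$, and restart the chain at $\tau$. With $\lambda=b^{i-1}\rho_\tau\asymp b^{U/2}$, the event in \eqref{one} says that $\lambda X_\tau$ lies in a given arc of length $b^{-|\omega|}$. For the restarted chain we have $A_s=b^{i-1}\Delta\rho_{\tau+s}$. Put
\[L=u^3,\qquad m=\lceil(\log n)^{4\beta}\rceil,\qquad J_j=L(\log n)^{2(m-j)},\qquad\tau_j=\min\{s:A_s\le e^{J_j}\}.\]
For large $n$ we have $m\ge(\log L)^3$. Also $J_0=o(U)$, so $A_0>e^{J_0}$.

Fix $1\le j\le m$, and let $s_0=\tau_{j-1}$ and $s_1=\tau_j-1$. Then $A_{s_0}\ge e^{J_{j-1}}/B$ and $e^{J_j}<A_{s_1}\le Be^{J_j}$, so $s_1-s_0\ge\ell$. Suppose that $[s_0,s_1]$ contains no separating interval. Lemma~\ref{lemrigid} gives
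\[R=\frac N{hA_{s_1}},\qquad|R-1|\le Be^{-J_{j-1}},\qquad1\le h,N\le e^{3J_j}.\]
Since $A_{s_1}>1$, there are $O(g)$ steps between $\tau(i-g)$ and $\tau+s_1$. The regularity of $i$ then gives $|\bar v(A_{s_1})|\ge g^2-O(g)$. On the other hand, $|\bar v(N/h)|\le\log_2(Nh)=O(g)$. Hence $R\ne1$. The number $A_{s_1}$ is a product of primes from a fixed finite set, with exponents $O(n)$. So (F4) gives $|R-1|\ge\exp(-CJ_j\log n)$, which contradicts $J_{j-1}=J_j(\log n)^2$.

Lemma~\ref{lemfourier} therefore applies with $E$ the whole space. It bounds the probability in \eqref{one} by $(b^{-|\omega|}+e^{-u^3})(1+2e^{-cm})$, which proves the claim.

Now let $i_1\le\dots\le i_r$. We may assume $i_1\ge g$. Put $u_j=\exp((\log n)^{5^{j-r}/2})$ for $0\le j\le r$. One of the $r$ ranges $(u_j,u_{j+1}]$ contains none of the $r-1$ differences between consecutive positions. Call it $(u,U]$; it is of the form considered above. Group the positions by joining consecutive ones at distance at most $u$. Replace the windows of each group by the smallest interval containing them, which has at most $u^2$ elements. It suffices to prove the lemma for this larger set $F$, since we can then sum over the added digits.

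Let $E_j$ be the event that the first $j$ intervals begin at regular positions and carry the prescribed digits. Let the $j$th interval begin at $i$ and have $k_j$ elements, and put $\tau=\tau(i-U/2)$. For $j\ge2$, the previous interval ends at some $i'\le i-U+k$. Let $E'\in\F_\tau$ be the event that $[\Phi_\tau,\Phi_\tau+\rho_\tau]$ meets $b^{-i'}\Z$. On $E'$ we have $\|b^{i'}X\|\le b^{k-U/2}$, so $\P(E')\le Ce^{-cU}$ by \eqref{crude}. Outside $E'$, the first $i'$ digits are determined at time $\tau$. Thus $E_{j-1}\setminus E'\in\F_\tau$. The regularity of $i$ is also $\F_\tau$-measurable, and \eqref{one} gives
\[\P(E_j)\le(1+1/u)b^{-k_j}\P(E_{j-1})+Ce^{-cU}.\]
This also holds for $j=1$, with $E_0$ the whole space. Since $|F|\le ru^2$ and $e^{-cU}\le b^{-ru^2}/u$, iteration gives the bound $(1+O(1/u_0))b^{-|F|}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lempast}]
There are a prime $p\nmid b$ and a letter $a$ with $v_p(q_a)\ne0$. The functional $v_p$ vanishes on $v(b)$ and $d=1$, so $|v_p(\rho_s)|\asymp|V_s|$. Also $|v_{p'}(\rho_s)|\le|V_s|$ for every prime $p'\nmid b$. The sequence $\xi_j=v_p(\rho_{R_j})$ is a centred random walk with finite positive variance. We look for separating intervals near the beginning of the message, where this walk is negative. Put
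\[K=\lceil\exp((\log n)^{1/4})\rceil,\qquad m=\lceil(\log n)^{1/5}\rceil,\qquad L=(\log n)^3,\qquad\tau_j=R_{K^{j+1}}.\]
Let $E_n\in\G_\infty$ be the event that
\begin{enumerate}[(a)]
\item $\tau_m\le K^{m+2}$;
\item $|\xi_{K^j}|\le K^{j/2+1/4}$ for $1\le j\le m+1$;
\item for each $1\le j\le m$, the walk $\xi$ goes below $-L^2$ at some time in $[K^j,K^{j+1})$.
\end{enumerate}
By Markov's inequality, (a) fails with probability $O(1/K)$. By Chebyshev's inequality, (b) fails with probability $O(mK^{-1/2})$. Given $|\xi_{K^j}|\le K^{j/2+1/4}$, the $j$th condition in (c) fails with probability $O(K^{-1/4})$, by (F3). Hence $\P(E_n^c)\le\eta_n$.

Let $i\ge g$ and $\lambda=b^i$, and work on $E_n$. Since $K^{m+2}=o(g)$, no prime factor of $b$ divides the denominator of $A_s$ for $s\le\tau_m$. Fix $1\le j\le m$, and let $s_0=\tau_{j-1}$ and $s_1=\tau_j-1$. Then $s_1-s_0\ge K^{j+1}/2\ge\ell$. By (b), the denominator of $A_{s_1}$ is at most $\exp(CK^{j/2+3/4})$.

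Suppose that $[s_0,s_1]$ contains no separating interval, and take $R$ from Lemma~\ref{lemrigid}. The rational $RA_{s_1}$ has denominator at most $e^L$, and
\[|RA_{s_1}-A_{s_1}|\le A_{s_1}/A_{s_0}\le\exp(-cK^{j+1}).\]
This is smaller than the reciprocal of the product of the two denominators, so $R=1$. Then every $A_s$ with $s_0\le s\le s_1$ has denominator at most $e^L$, contrary to (c).

Lemma~\ref{lemfourier} now gives the bound $(b^{-k}+e^{-L})(1+2e^{-cm})\le2b^{-k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemfresh}]
Fix $0<\beta<\chi/2$. The gaps between the times $R_j$ at which $V=0$ are i.i.d.\ and have a finite moment of order $\beta$. For $d=0$ they are geometric. For $d=1$ this follows from (F3), because $\P(R_j>Cj)$ is exponentially small.

Write $b=b_0^m$, where $b_0$ is not a perfect power. At these times $\rho$ is an integer power of $b_0$. The exponent performs a random walk on $\Z/m\Z$, whose return time to $0$ has finite mean. Let $0=R'_0<R'_1<\cdots$ be the times $R_j$ at which $\rho$ is an integer power of $b$. The pieces between them are i.i.d. Subadditivity of $z\mapsto z^\beta$ and Wald's identity give $\E[(R'_1)^\beta]<\infty$. As $\beta<\chi/2$ is arbitrary, the Marcinkiewicz--Zygmund law of large numbers yields, almost surely,
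\begin{equation}\label{returns}
R'_j\le j^{2/\chi+o(1)}.
\end{equation}

It remains to control the denominator of $\Phi_{R'_j}$. Put
\[D_s=\max\{v_p(\rho_s/\rho_{s'}):\ p\mid b,\ 0\le s'\le s\}\ge0.\]
Since $\gamma=0$ and every $q_a<1$, the vector $\sum_a\mu(a)v(q_a)$ is a negative multiple of $v(b)$. For $p\mid b$ and $z\ge0$, the inequality $v_p(\rho_s/\rho_{s'})>z$ requires $s-s'\ge cz$, and by (F1) it has probability at most $Ce^{-c(s-s')}$. So $\P(D_s>z)\le Ce^{-cz}$ for every $s$, and for $z\geq1$
\[\P(D_{R'_1}>z)\le\P(R'_1>z^8)+Cz^8e^{-cz}=O(z^{-2}).\]
Thus $D_{R'_1}$ is integrable.

Let $D^{(j)}$ be the corresponding quantity for the $j$th piece, that is, the maximum defining $D_{R'_j}$ restricted to $s'\ge R'_{j-1}$. Each piece lowers $v_p(\rho)$ by at least $1$ for every $p\mid b$. Therefore
\[D_{R'_j}\le\max_{0\le j'<j}\left(D^{(j-j')}-j'\right).\]
Extend $(D^{(j)})$ to an i.i.d.\ sequence indexed by $\Z$. By integrability, $\sup_{j'\ge0}(D^{(j-j')}-j')$ is a finite stationary ergodic sequence. Hence there is an integer $z$ such that, almost surely, $D_{R'_j}\le z$ for a set of $j$ of positive lower density. Let $\sigma_1<\sigma_2<\cdots$ be the positive times $R'_j$ with this property, and write $\rho_{\sigma_j}=b^{-i_j}$. These are stopping times, and $i_j\le C\sigma_j\le j^{2/\chi+o(1)}$ by \eqref{returns}.

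Because $\chi\ge1$, only primes dividing $b$ occur in the $q_a$. So $b^z\rho_s/\rho_{\sigma_j}$ is an integer for $s\le\sigma_j$. For the same reason there is $z'\in\N$ with $b^{z'}t_w\in\Z$ for every block $w$. With $k_0=z+z'$,
\[b^{i_j+k_0}\Phi_{\sigma_j}=\sum_{s<\sigma_j}\left(b^z\rho_s/\rho_{\sigma_j}\right)\left(b^{z'}t_{W_s}\right)\in\Z.\]
The congruence follows from $X=\Phi_{\sigma_j}+b^{-i_j}X_{\sigma_j}$.
\end{proof}

\end{document}
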